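# BOUNDED SECOND DERIVATIVES AND KKT-CONDITIONS FOR A CLASS OF STATE-CONSTRAINED PARABOLIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed control of a linear parabolic equation $\partial_t y+Ay=u$ under a time-independent bound $y\ge\psi$. Christof and Vexler derived a stationarity system with regular adjoint states for this problem under the sign condition $A\psi\le0$. We replace their condition by a weaker inequality between $A\psi$ and the control cost and obtain a full KKT-system for non-smooth objectives in every dimension. The regularity in their system is retained under a condition on boundary values that always holds in their setting. Our main result concerns quadratic control costs without control constraints. It requires that $A\psi$ is bounded from above and, for $d\ge4$, an integrability condition on the subgradients of the running cost. We show that the time derivative of each locally optimal state and the parabolic Riesz potential of the multiplier are locally bounded. For coefficients of Schauder class, so is the spatial Hessian of the state. This parabolic counterpart of Frehse's theorem is sharp: optimal controls are locally Hölder continuous for $d=1$, but can be discontinuous for every $d\ge2$.

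**Mathematics Subject Classification.** 35K10, 35R35, 49K20, 49N60.

*Keywords and phrases:* Optimal control, state constraints, parabolic equation, optimal regularity, Riesz potential, exact penalization.

## 1. INTRODUCTION

This paper is concerned with the regularity of local solutions of the problem

$$
\left.\begin{aligned}
\text{Minimize }\ & J(y,u):=\int_0^T\big(j(t,y(t))+g(u(t))\big)\,dt+\phi(y(T))\\
\text{w.r.t. }\ & u\in L^2(Q),\quad y\in L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))\cap H^1(0,T;L^2(\Omega)),\\
\text{s.t. }\ & \partial_ty+Ay=u\ \text{ in }Q,\qquad y(0)=y_0,\\
\text{and }\ & y\ge\psi\ \text{ a.e. in }Q.
\end{aligned}\right\}\tag{P}
$$

Here, $Q:=(0,T)\times\Omega$ with a bounded domain $\Omega\subset\mathbb R^d$, and $A$ is a symmetric elliptic operator. The functions $j$ and $\phi$ are Lipschitz on bounded sets, $g$ is convex, and $\psi\in H^2(\Omega)$. Section 2 lists the exact hypotheses.

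Suppose that $g=\frac\nu2\|\cdot\|^2_{L^2(\Omega)}$ with $\nu>0$ and that $A\psi$ is bounded from above. If $d\ge4$, suppose also that the subgradients of $j$ along the optimal state are bounded in $L^s(\Omega)$ for some $s>d/2$. Our main result, Theorem 4.2, states that each locally optimal state $\bar y$ and its multiplier $\bar\mu$ then satisfy

$$
\partial_t\bar y,\ \nabla^2\bar y\in L^\infty(K),\qquad
\sup_{(t_0,x_0)\in K}\int_K\frac{d\bar\mu(t,x)}{\max(|t-t_0|^{1/2},|x-x_0|)^{d}}<\infty\tag{1.1}
$$

for all compact $K\subset Q$. For the Hessian, we need the usual Schauder assumptions on the coefficients of $A$. For $d\ge2$, the Hessian can be discontinuous, and the exponent $d$ in (1.1) cannot be increased. For general $g$, Theorems 3.3 and 3.4 extend the main optimality condition of Christof and Vexler ([9], Thm. 3.3) beyond the case $A\psi\le0$ and add the complementarity relation that it lacks.

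Let us place these results in context. The classical theory for parabolic state constraints rests on a Slater point. It yields a measure as multiplier and an adjoint state in $L^r(0,T;W^{1,p}(\Omega))$ for $r,p\in[1,2)$ with $2/r+d/p>d+1$, see [4]. Measure-valued multipliers are also the framework of the recent papers [5, 6] on semilinear problems, and the boundedness of the adjoint state is left open in [6].

Christof and Vexler [9] showed that much more is true if $A\psi\le0$ and $g$ has a certain monotonicity property. They obtained adjoint states in $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$, which are bounded if $d\le3$ and $\phi$ is sufficiently regular. They proved complementarity for differentiable objectives without control constraints. Once the control is bounded, linear theory gives $\partial_t\bar y,\nabla^2\bar y\in L^p_{loc}(Q)$ for all finite $p$, but it does not reach $p=\infty$.

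In the elliptic case, bounded adjoint states of finite energy are obtained in [7], see also [8]. For the model problem, the state solves a biharmonic obstacle problem. Frehse [17] proved that solutions of such problems have locally bounded second derivatives, and Caffarelli and Friedman [3] proved that these are continuous in the plane. We are not aware of a parabolic version of Frehse's theorem.

The elliptic proof compares second derivatives of the fundamental solution with its Laplacian, and this comparison fails for (P). For $A=-\Delta$, the relevant operator is $-\partial_t^2+\Delta^2$, cf. [19]. If $d\ge3$ and $\Gamma$ is the heat kernel, its fundamental solution is $\frac12\int_{|t|}^\infty\Gamma(\tau,x)\,d\tau$. At points $(0,x)$ with $x\neq0$, the Laplacian of this function vanishes, whereas its Hessian has size $|x|^{-d}$. Heat potentials therefore do not see mass of $\bar\mu$ that lies close to the current time slice. The main new step of this paper is to show that such mass is controlled, at every scale, by the mass away from the slice and by terms that can be absorbed (Proposition 4.7).

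Several of our tools come from earlier work. Repairing an infeasible control by an obstacle problem is the idea of [9] and, in the elliptic case, of [10]. We use it to construct a convex exact penalty. Energy bounds for dominated potentials are familiar from parabolic potential theory [22]. The difference quotients in Lemma 4.6 go back to Frehse [16]. Summing mean oscillations over dyadic scales is a standard technique, cf. [13, 14].

The paper is organized as follows. Section 2 contains the assumptions and two comparison results. Section 3 treats optimality conditions. Section 4 proves (1.1), and Section 5 gives examples that show the limits of the results. The appendix collects some auxiliary inequalities.

### 1.1. Remarks on the notation

We write $(\cdot,\cdot)$ for the $L^2$-product in space-time, $(\cdot,\cdot)_\Omega$ for that of $L^2(\Omega)$, and $a^+:=\max(0,a)$. The symbols $\nabla$ and $\operatorname{tr}$ refer to the spatial variables. The convex and the Clarke subdifferential are $\partial$ and $\partial_c$. For a cylinder $D$, the space $H^{2,1}(D)$ consists of all $z$ with $z,\nabla z,\nabla^2z,\partial_tz\in L^2(D)$. We set

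$$
X:=\{z\in H^{2,1}(Q)\mid\operatorname{tr}z=0\},\qquad W(0,T):=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega)).
$$

The subspaces with $z(0)=0$ are $X_0$ and $W_0(0,T)$, and $X_T:=\{z\in X\mid z(T)=0\}$. Finally, $Y_\gamma:=H_0^1(\Omega)\cap H^\gamma(\Omega)$.

## 2. PROBLEM STATEMENT AND PRELIMINARY RESULTS

The following hypotheses are implied by ([9], Assumption 2.1).

**Assumption 2.1** (Standing assumptions).

- $T>0$, and $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain that is convex or of class $C^{1,1}$.
- $j\colon[0,T]\times L^2(\Omega)\to\mathbb R$ is measurable in $t$, and $j(\cdot,0)\in L^\infty(0,T)$. The maps $j(t,\cdot)$ and $\phi\colon L^2(\Omega)\to\mathbb R$ are Lipschitz on bounded sets, uniformly in $t$.
- $g\colon L^2(\Omega)\to(-\infty,\infty]$ is convex, proper and lower semicontinuous.
- The operator $A$ is given by
$$
Az=-\sum_{k,l=1}^d\partial_k(a_{kl}\partial_lz)+a_0z,\tag{2.1}
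$$
where $(a_{kl})$ is Lipschitz, symmetric and uniformly elliptic, and $0\le a_0\in L^\infty(\Omega)$.
- $\psi\in H^2(\Omega)$, $\operatorname{tr}\psi\le0$, and $\psi\le y_0\in H_0^1(\Omega)$.

Put $L:=\partial_t+A$ and $L^*:=-\partial_t+A$. We use the following standard facts, see [1, 2, 12] and ([9], Prop. 2.3).

**(F1)** For $u\in L^2(Q)$, there is a unique $y=S(u)\in X$ with $Ly=u$ and $y(0)=y_0$, and $X\hookrightarrow C([0,T];H_0^1(\Omega))$. The operator $L$ with domain $X_0$ is maximal accretive in $L^2(Q)$, and its adjoint is $L^*$ with domain $X_T$. Thus $\mathcal R_n:=n(n+L)^{-1}$ and $\mathcal R_n^*$ converge strongly to the identity.

**(F2)** If $z\in H^{2,1}(Q)$, $n\ge0$, $(n+L)z\ge0$, $z(0)\ge0$ and $\operatorname{tr}z\ge0$, then $z\ge0$. The same holds for $L^*$ with $z(T)$ in place of $z(0)$.

**(F3)** The Dirichlet semigroup $e^{-tA}$ preserves positivity, and
$$
\|e^{-tA}\|_{L^{p_1}\to L^{p_2}}\le Ct^{-\frac d2(1/p_1-1/p_2)}\qquad\text{for }2\le p_1\le p_2\le\infty.
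$$

For $\eta\in L^2(Q)$ and $\eta_T\in L^2(\Omega)$, define

$$
\mathcal P(\eta,\eta_T)(t):=e^{-(T-t)A}\eta_T+\int_t^Te^{-(\tau-t)A}\eta(\tau)\,d\tau .
$$

This function belongs to $W(0,T)$ and satisfies

$$
\int_0^T\langle Lz,\mathcal P(\eta,\eta_T)\rangle\,dt=(\eta,z)+(\eta_T,z(T))_\Omega\qquad\forall z\in W_0(0,T).\tag{2.2}
$$

Let $G(u):=\int_0^Tg(u)\,dt$ and $U:=\{u\in L^2(Q)\mid S(u)\ge\psi\}$. A *local solution* of (P) is a control $\bar u\in U$ with $G(\bar u)<\infty$ that minimizes $J(S(u),u)$ over the intersection of $U$ with an $L^2(Q)$-ball around $\bar u$.

**Lemma 2.2** (Stationary supersolutions). *If $q\in H^2(\Omega)$, $q\ge0$ and $Aq\ge0$, then $(q,Lz)\ge0$ for all $0\le z\in X_0$.*

*Proof.* Since $(n+L^*)(q-\mathcal R_n^*q)=Aq\ge0$, (F2) gives $q\ge\mathcal R_n^*q$. Hence
$$
(q,Lz)=\lim_n(q,L\mathcal R_nz)=\lim_nn(q-\mathcal R_n^*q,z)\ge0.\qquad\square
$$

**Lemma 2.3** (Minimal correction of a control). *For each $u\in L^2(Q)$, there is a $\lambda\in L^2(Q)$ with*
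$$
0\le\lambda\le(A\psi-u)^+,\qquad u+\lambda\in U,
$$
*such that $S(u+\lambda)\le S(u+\lambda')$ whenever $\lambda'\ge0$ and $u+\lambda'\in U$.*

*Proof.* The parabolic obstacle problem has a strong solution, see ([1], Thm. 4.3, Cor. 4.4) and the proof of ([9], Prop. 3.2). That is, there is a $y\in X$ with $y(0)=y_0$ and $y\ge\psi$ such that $\lambda:=Ly-u$ is non-negative and vanishes a.e. in $\{y>\psi\}$. Almost everywhere in $\{y=\psi\}$, we have $Ly=A\psi$ by ([9], Lem. A.1). This gives the Lewy–Stampacchia bound for $\lambda$.

Let $y':=S(u+\lambda')$. On $\{y>y'\}$, we have $\lambda=0$ and thus $L(y-y')\le0$. Testing with $(y-y')^+$ yields $y\le y'$. $\square$

Both lemmas remain true on subintervals of $(0,T)$ and after a reversal of time.

## 3. FIRST-ORDER OPTIMALITY CONDITIONS

In place of a sign condition on $A\psi$, we ask that raising a control up to the level $A\psi$ increases its cost at most linearly.

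**Definition 3.1** (Price). A function $q\in H^2(\Omega)$ with $q\ge0$ and $Aq\ge0$ is a *price* for (P) if

$$
g(z+\lambda)\le g(z)+(q,\lambda)_\Omega\qquad\text{for all }z,\lambda\in L^2(\Omega)\text{ with }0\le\lambda\le(A\psi-z)^+.\tag{3.1}
$$

**Example 3.2** (Problems with a price).

(i) In [9], it is assumed that $A\psi\le0$ and that $g(z_1)\le g(z_2)$ whenever $z_1^+=z_2^+$ and $z_1\ge z_2$. In (3.1), we then have $(z+\lambda)^+=z^+$. So $q=0$ is a price.

(ii) Let $g(z)=\frac\nu2\|z\|_{L^2(\Omega)}^2+\nu_1\|z\|_{L^1(\Omega)}$ if $u_a\le z\le u_b$, and $g(z)=\infty$ otherwise. Here $\nu,\nu_1\ge0$, and the bounds may be infinite. Suppose that $A\psi\le\min(M,u_b)$ with a constant $M\ge0$. On $\{\lambda>0\}$, we have $z+\lambda\le\min(M,u_b)$ and $(z+\lambda)^2-z^2\le2M\lambda$. So the constant $q=\nu M+\nu_1$ is a price.

**Theorem 3.3** (KKT-system with pointwise bounds). *Let $q$ be a price and let $\bar u$ be a local solution of (P) with state $\bar y$. Then there are $\bar p,\bar\eta_j\in L^\infty(0,T;L^2(\Omega))$, $\bar\eta_\phi\in\partial_c\phi(\bar y(T))$ and $\bar\mu\in X_0^*$ such that*

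$$
\bar\eta_j(t)\in\partial_cj(t,\bar y(t)),\qquad-\bar p(t)\in\partial g(\bar u(t))\qquad\text{for a.a. }t,\tag{3.2}
$$

$$
(\bar p,Lz)=(\bar\eta_j,z)+(\bar\eta_\phi,z(T))_\Omega-\langle\bar\mu,z\rangle\qquad\forall z\in X_0,\tag{3.3}
$$

$$
\langle\bar\mu,z\rangle\ge0\qquad\forall z\in X_0\text{ with }\bar y+z\ge\psi,\tag{3.4}
$$

*and*

$$
-q-\mathcal P(|\bar\eta_j|,|\bar\eta_\phi|)\le\bar p\le\mathcal P(\bar\eta_j,\bar\eta_\phi)\qquad\text{a.e. in }Q.\tag{3.5}
$$

*Proof. Step 1: Linearization.* With Clarke's directional derivatives, define

$$
\Psi(z,z_T):=\int_0^Tj^\circ(t,\bar y(t);z(t))\,dt+\phi^\circ(\bar y(T);z_T).
$$

The integrand is measurable since $L^2(\Omega)$ is separable, cf. ([11], Sect. 2.7). As $\bar y\in C([0,T];L^2(\Omega))$, the function $\Psi$ is sublinear and continuous on $L^2(Q)\times L^2(\Omega)$.

Let $u\in U$ and $z:=S(u)-\bar y$. Local optimality on the segment from $\bar u$ to $u$, the convexity of $G$ and Fatou's lemma give $\Psi(z,z(T))+G(u)\ge G(\bar u)$. The convex sum and chain rules ([15], Props. I-5.6, I-5.7) apply because $\Psi$ is continuous. Together with (2.2), they provide $(\bar\eta_j,\bar\eta_\phi)\in\partial\Psi(0,0)$ such that $p_0:=\mathcal P(\bar\eta_j,\bar\eta_\phi)$ satisfies

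$$
G(u)+(p_0,u)\ge G(\bar u)+(p_0,\bar u)\qquad\forall u\in U.\tag{3.6}
$$

Clearly, $\bar\eta_\phi\in\partial_c\phi(\bar y(T))$. Test the subgradient inequality for $\Psi$ with $\mathbf 1_I(t)z$, where $I\subset(0,T)$ is measurable and $z$ runs through a countable dense subset of $L^2(\Omega)$. This gives the first inclusion in (3.2), and thus $\bar\eta_j\in L^\infty(0,T;L^2(\Omega))$.

*Step 2: An exact penalty.* Put $\Theta:=q+\mathcal P(\bar\eta_j^+,\bar\eta_\phi^+)$. Then $\Theta\ge\max(0,q+p_0)$. By (2.2) and Lemma 2.2, we have $(\Theta,Lz)\ge0$ for all $0\le z\in X_0$. Define

$$
\Pi(u):=\inf\{(\Theta,\lambda)\mid0\le\lambda\in L^2(Q),\ u+\lambda\in U\}.
$$

This function is convex and vanishes on $U$. By (F2), the choice $\lambda=(\bar u-u)^+$ is admissible, so

$$
0\le\Pi(u)\le(\Theta,(\bar u-u)^+).\tag{3.7}
$$

In particular, $\Pi$ is continuous on $L^2(Q)$.

The infimum is attained at the function $\lambda$ from Lemma 2.3. Indeed, for every competitor $\lambda'$,
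$$
(\Theta,\lambda'-\lambda)=\big(\Theta,L(S(u+\lambda')-S(u+\lambda))\big)\ge0.
$$
For this $\lambda$, the inequalities $\Theta\ge q+p_0$, (3.1) and (3.6) yield

$$
\begin{aligned}
G(u)+(p_0,u)+\Pi(u)&\ge G(u)+(q,\lambda)+(p_0,u+\lambda)\\
&\ge G(u+\lambda)+(p_0,u+\lambda)\ \ge\ G(\bar u)+(p_0,\bar u).
\end{aligned}
$$

Thus $\bar u$ minimizes $G+(p_0,\cdot)+\Pi$ on all of $L^2(Q)$.

*Step 3: Multipliers.* By the sum rule, there is a $\zeta\in-\partial\Pi(\bar u)$ such that $\bar p:=p_0-\zeta$ satisfies $-\bar p\in\partial G(\bar u)$. This is the second inclusion in (3.2), see ([2], Prop. 2.16). Set $\langle\bar\mu,z\rangle:=(\zeta,Lz)$. Then (3.3) follows from (2.2).

We have $(\zeta,\bar u-u)\le\Pi(u)$ for all $u$. For $u\in U$, this is (3.4). For $u=\bar u\pm\lambda$ with arbitrary $\lambda\ge0$, it combines with (3.7) to give

$$
0\le\zeta\le\Theta.\tag{3.8}
$$

This implies (3.5) and $\bar p\in L^\infty(0,T;L^2(\Omega))$. $\square$

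Condition (3.4) expresses both the sign of $\bar\mu$ and complementarity. If $j(t,\cdot)$ and $\phi$ are convex, then (3.2)–(3.4) are also sufficient for global optimality, since they give $J(y,u)-J(\bar y,\bar u)\ge\langle\bar\mu,y-\bar y\rangle\ge0$ for all feasible pairs.

**Theorem 3.4** (Energy regularity). *In Theorem 3.3, assume in addition that*

$$
\operatorname{tr}q=0\qquad\text{or}\qquad\operatorname{tr}(q+1+\kappa\psi)\le0\ \text{ for some }\kappa>0.\tag{3.9}
$$

*Then the dual variables constructed above satisfy, for every $\gamma>d/2$,*

$$
\bar p\in L^2(0,T;H_0^1(\Omega))\cap BV([0,T];Y_\gamma^*),\qquad\bar\mu\in W_0(0,T)^*,
$$

*and (3.3) extends to $z\in W_0(0,T)$. On $W_0(0,T)\cap C(\overline Q)$, the functional $\bar\mu$ is represented by a finite non-negative measure on $\overline Q$. If $\bar y-\psi\in C(\overline Q)$, this measure can be chosen with support in $\{\bar y=\psi\}$.*

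*Proof.* Let $\zeta_n:=\mathcal R_n^*\zeta\in X_T$ and $\mu_n:=L^*\zeta_n=n(\zeta-\zeta_n)$. Then $(\mu_n,z)=\langle\bar\mu,\mathcal R_nz\rangle$ for all $z\in L^2(Q)$. By (3.4), (3.8) and (F2), we get $\mu_n\ge0$ and $0\le\zeta_n\le\zeta\le\Theta$.

Let $N_n$ be the norm of $\zeta_n$ in $C([0,T];L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega))$. The energy identity and an integration by parts give

$$
N_n^2\le C(\mu_n,\zeta_n)\le C(\mu_n,\Theta),\qquad|(\mu_n,z)|\le CN_n\|z\|_{W(0,T)}\quad\forall z\in W(0,T).\tag{3.10}
$$

The function $y_n:=\bar y+\mathcal R_n\big(\psi-\bar y+(A\psi-\bar u)/n\big)$ solves $(n+L)(y_n-\psi)=0$. Hence $y_n\ge\psi$, and (3.4) gives

$$
0\le(\mu_n,\bar y-\psi)\le(\zeta-\zeta_n,A\psi-\bar u)\to0.\tag{3.11}
$$

We claim that $N_n$ and $(\mu_n,1)$ are bounded. If $\operatorname{tr}q=0$, then $\Theta=\mathcal P(\bar\eta_j^++Aq,\bar\eta_\phi^++q)\in W(0,T)$, and (3.10) bounds $N_n$. Moreover, $0\le\mathcal R_n1\le1$ and $L\mathcal R_n1=n(1-\mathcal R_n1)\ge0$. By (2.2),

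$$
(\mu_n,1)=(\zeta,L\mathcal R_n1)\le(\Theta,L\mathcal R_n1)\le\|\bar\eta_j^++Aq\|_{L^1(Q)}+\|\bar\eta_\phi^++q\|_{L^1(\Omega)}.
$$

In the second case of (3.9), let $h\in H_0^1(\Omega)$ solve $Ah=A(q+1+\kappa\psi)$. The maximum principle gives $q+1\le(h-\kappa\bar y)+\kappa(\bar y-\psi)$. By (3.10) and (3.11), we get $(\mu_n,q+1)\le C(N_n+1)$, and then $N_n^2\le C(N_n+1)$. This proves the claim.

It follows that $\zeta_n\rightharpoonup\zeta$ in $L^2(0,T;H^1_0(\Omega))$. So $(\mu_n,z)\to\int_0^T\langle Lz,\zeta\rangle\,dt$ for $z\in W_0(0,T)$, and this limit extends $\bar\mu$. Any weak-$\star$ accumulation point of $(\mu_n)$ in $C(\overline Q)^*$ is a representing measure, and (3.11) gives the statement on its support.

Finally, $\partial_t\zeta_n=A\zeta_n-\mu_n$ is bounded in $L^1(0,T;Y_\gamma^*)$ because $Y_\gamma\hookrightarrow L^\infty(\Omega)$. The variation is lower semicontinuous and $p_0\in W(0,T)$, so $\bar p$ has a representative in $BV([0,T];Y_\gamma^*)$. $\square$

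For $q=0$, Theorems 3.3 and 3.4 contain ([9], Thm. 3.3). In Example 3.2(ii), condition (3.9) holds as soon as $\operatorname{tr}\psi$ is bounded above by a negative constant.

## 4. BOUNDEDNESS OF THE DERIVATIVES OF OPTIMAL STATES

We now turn to quadratic control costs.

**Assumption 4.1** (Standing assumptions for Section 4).

- $g=\frac\nu2\|\cdot\|_{L^2(\Omega)}^2$ with $\nu>0$, and $A\psi\le M$ a.e. for a constant $M\ge0$.
- $\bar u$ is a local solution of (P) with state $\bar y$.
- For some $s\in[2,\infty)$ with $s>d/2$, the sets $\partial_cj(t,\bar y(t))$ lie in a fixed bounded subset of $L^s(\Omega)$ for a.a. $t$.

We apply Theorem 3.3 with $q=\nu M$, so that $\bar p=-\nu\bar u$. By (3.4), the restriction of $\bar\mu$ to $C_c^\infty(Q)$ is a non-negative Radon measure on $Q$. Condition (3.9) is not needed in this section.

The last item of Assumption 4.1 holds automatically if $d\le3$, with $s=2$. In every dimension, it holds for $L^1$-tracking terms. It also holds for $j(t,z)=\frac12\|z-y_D(t)\|^2_{L^2(\Omega)}$ if $y_D\in L^\infty(0,T;L^s(\Omega))$, $y_0\in L^s(\Omega)$ and $\phi=0$. Indeed, let $2\le p_1\le p_2\le s$ with $1/p_1-1/p_2<2/d$. By (3.5) and (F3), $\bar y\in L^\infty(0,T;L^{p_1}(\Omega))$ implies the same for $\bar u$, and then $\bar y\in L^\infty(0,T;L^{p_2}(\Omega))$. Finitely many such steps lead from $2$ to $s$.

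We write $\rho(t,x):=\max(|t|^{1/2},|x|)$ and $Q_r:=\{\rho<r\}$.

**Theorem 4.2** (Optimal interior regularity). *Under Assumptions 2.1 and 4.1, the following holds.*

*(i) The functions $\bar u$, $\partial_t\bar y$ and $A\bar y$ belong to $L^\infty((\varepsilon,T-\varepsilon)\times\Omega)$ for all $\varepsilon>0$. They belong to $L^\infty(Q)$ if $Ay_0\in L^\infty(\Omega)$ and $\partial_c\phi(\bar y(T))\subset L^\infty(\Omega)$.*

*(ii) For every compact $K\subset Q$,*
$$
\sup_{(t_0,x_0)\in K}\int_K\rho(t-t_0,x-x_0)^{-d}\,d\bar\mu(t,x)<\infty .
$$
*Moreover, $\bar u$ and $\bar p$ have representatives for which every point of $Q$ is a Lebesgue point with respect to parabolic cylinders.*

*(iii) If $a_{kl}\in C^{1,\alpha}_{loc}(\Omega)$ and $a_0\in C^{0,\alpha}_{loc}(\Omega)$ for some $\alpha\in(0,1)$, then $\nabla^2\bar y\in L^\infty_{loc}(Q)$.*

*(iv) If $d=1$, then $\bar u$ and $\bar p$ are locally Hölder continuous in $Q$, with exponent $1/4$ in $x$ and $1/8$ in $t$.*

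The proof occupies the rest of this section.

### 4.1. Reversal of time

Set $f:=-\bar\eta_j/\nu$, $\mu:=\bar\mu/\nu$ and

$$
\bar v:=L^*\bar y=2A\bar y-\bar u,\qquad\mathcal B(y,z):=(\partial_ty,\partial_tz)+(Ay,Az).
$$

For $z\in X_0\cap X_T$, the symmetry of $A$ gives $(\partial_t\bar y,Az)+(A\bar y,\partial_tz)=0$. Hence $(\bar u,Lz)=\mathcal B(\bar y,z)=(\bar v,L^*z)$. From (3.3) and (3.4), we obtain

$$
\mathcal B(\bar y,z)\ge(f,z)\qquad\forall z\in X_0\cap X_T\text{ with }\bar y+z\ge\psi,\tag{4.1}
$$

$$
(\bar u,Lz)=(\bar v,L^*z)=\mathcal B(\bar y,z)=(f,z)+\int z\,d\mu\qquad\forall z\in C_c^\infty(Q).\tag{4.2}
$$

**Lemma 4.3.** *Let $t_0\in[0,T)$ with $A\bar y(t_0)\in L^2(\Omega)$. Let $u_*$ be a weak $L^2(\Omega)$-limit of $\tau^{-1}\int_{t_0}^{t_0+\tau}\bar u\,dt$ along a sequence $\tau\searrow0$, and put $v_0:=2A\bar y(t_0)-u_*$. Then $|\bar v|\le M+h$ a.e. in $(t_0,T)\times\Omega$, where*

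$$
h(t):=e^{-(t-t_0)A}|v_0|+\int_{t_0}^te^{-(t-\tau)A}|f(\tau)|\,d\tau .
$$

*Proof.* All space-time products in this proof are taken over $(t_0,T)\times\Omega$. Let $z$ be of class $H^{2,1}$ on this cylinder, with $\operatorname{tr}z=0$, $z(T)=0$ and $\bar y+z\ge\psi$. Insert $\min(1,(t-t_0)^+/\tau)\,z$ into (4.1) and let $\tau\searrow0$. Since $\bar y$ and $z$ are continuous with values in $H_0^1(\Omega)$ and $\bar u\in L^\infty(0,T;L^2(\Omega))$, we find

$$
(\bar v,L^*z)\ge(f,z)+(v_0,z(t_0))_\Omega .
$$

We also have $(h,L^*z)=(|f|,z)+(|v_0|,z(t_0))_\Omega$. Therefore,

$$
(\bar v+h,L^*z)\ge0\ \text{ if }z\ge0,\qquad(\bar v-h-M,L^*z)\ge0\ \text{ if }z\le0.\tag{4.3}
$$

In the second inequality, we have used the time-reversed Lemma 2.2 for the constant $M$. By (F2), the first inequality applies whenever $L^*z\ge0$. Thus $\bar v\ge-h$.

Now put $w:=(\bar v-h-M)^+$. Apply Lemma 2.3 backwards in time, with terminal value $\bar y(T)$ and right-hand side $\bar v-w$. This gives a function $\lambda$ and a function $z$ as above with

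$$
L^*z=\lambda-w,\qquad0\le\lambda\le(A\psi-\bar v+w)^+ .
$$

Comparison with $\lambda'=w$ shows that $z\le0$. Where $\lambda>0$, we have $\min(\bar v,h+M)=\bar v-w<A\psi\le M$, and hence $\bar v<M$. So (4.3) yields
$$
0\le(\bar v-h-M,\lambda-w)\le-\|w\|_{L^2}^2,
$$
and $w=0$. $\square$

*Proof of Theorem 4.2(i).* The claims on $\bar u$ follow from (3.5), (F3) and $s>d/2$. Almost every $t_0$ is admissible in Lemma 4.3, so (F3) shows that $\bar v$ is bounded on $(\varepsilon,T)\times\Omega$. Under the additional hypotheses, we take $t_0=0$. Then $u_*$ and $v_0$ are bounded, and $\bar v\in L^\infty(Q)$. It remains to note that $2\partial_t\bar y=\bar u-\bar v$ and $2A\bar y=\bar u+\bar v$. $\square$

### 4.2. Heat potentials and mean oscillations

Fix a compact set $K\subset Q$ and an $R\in(0,1]$ with $K+\overline{Q_{2R}}\subset Q$. We pick a point of $K$ and translate it to the origin. From now on, constants may depend on $K$, $R$ and the solution, but not on the chosen point or on the radius $r\le R$. By part (i), $\bar u$ and $\bar v$ are bounded on $Q_{2R}$ by such a constant.

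Let $r_i:=2^{-i}R$ and $\beta:=\min(1/2,2-d/s)>0$. For $\delta\in(0,1)$, define

$$
m(r):=\frac{\mu(Q_r)}{r^d},\qquad m_\delta(r):=\frac{\mu(Q_r\cap\{|t|>\delta r^2\})}{r^d},\qquad\operatorname{osc}(z,r):=\frac1{|Q_r|}\int_{Q_r}|z-z_{Q_r}|,
$$

where $z_{Q_r}$ is the mean of $z$ on $Q_r$. Hölder's inequality gives

$$
r^{-d}\|f\|_{L^1(Q_r)}\le Cr^{1-d/2}\|f\|_{L^2(Q_r)}\le Cr^\beta.\tag{4.4}
$$

Let $L_0:=\partial_t-\sum a_{kl}(0)\partial_k\partial_l$, and let $\Gamma$ be its Gaussian fundamental solution, extended by zero to $t\le0$. It is smooth away from the origin, and

$$
|\partial_t^k\nabla^l\Gamma|\le C_{k,l}\,\rho^{-d-2k-l},\qquad|(L-L_0)z|\le C\big(\rho|\nabla^2z|+|\nabla z|+|z|\big).\tag{4.5}
$$

Finally, fix $\chi\in C_c^\infty(Q_1)$ with $0\le\chi\le1$ and $\chi=1$ on $Q_{1/2}$, and put $\chi_r(t,x):=\chi(t/r^2,x/r)$.

**Lemma 4.4** (Mass away from the time slice). *For each $\delta\in(0,1)$, we have $\sum_{i\ge0}m_\delta(r_i)\le C_\delta$.*

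*Proof.* Consider the non-negative test function $z:=(\chi_{2R}-\chi_r)\Gamma$. The function $L_0z$ is supported in $(Q_{2R}\setminus Q_R)\cup(Q_r\setminus Q_{r/2})$ and is bounded by $C\rho^{-d-2}$. By (4.5), we have $|(L-L_0)z|\le C\rho^{-d-1}$, which is integrable on $Q_{2R}$. Hence $\|Lz\|_{L^1}\le C$. Moreover, $\int_{Q_{2R}}|f|\rho^{-d}\le C$ by (4.4).

So (4.2) gives $\int z\,d\mu\le C$. The same argument applies to $\Gamma(-t,x)$, $L^*$ and $\bar v$. Letting $r\searrow0$, we obtain

$$
\int_{Q_R\cap\{t\neq0\}}\Gamma(|t|,x)\,d\mu\le C .
$$

On $\{|t|>\delta\rho^2\}$, we have $\Gamma(|t|,x)\ge c_\delta\rho^{-d}$. The claim now follows from

$$
\sum_{i\ge0}r_i^{-d}\,\mathbf 1_{Q_{r_i}\cap\{|t|>\delta r_i^2\}}\le2\rho^{-d}\,\mathbf 1_{Q_R\cap\{|t|>\delta\rho^2\}}.\qquad\square
$$

**Lemma 4.5** (Oscillation estimate). *For all $i\ge0$,*

$$
\operatorname{osc}(\bar u,r_i)+\operatorname{osc}(\bar v,r_i)\le C\sum_{n=0}^i2^{n-i}m(r_n)+Cr_i^\beta .
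$$

*Proof.* By the symmetry of (4.2), it suffices to treat $\bar u$. Since $\bar u$ is bounded, we may assume $i\ge2$. Write $r:=r_i$. Take $F\in C_c^\infty(Q_r)$ with $\int F=0$ and $|F|\le r^{-d-2}$, and let $Z:=\Gamma*F$. We claim that

$$
|\nabla^lZ|\le Cr(r+\rho)^{-d-1-l}
$$

holds everywhere for $l=0,1$, and outside $Q_{2r}$ for $l=2$. Outside $Q_{2r}$, this follows from $\int F=0$, (4.5) and the mean value theorem. Inside, it follows from $\int_{Q_{3r}}\rho^{-d-l}\le Cr^{2-l}$. In addition, Plancherel's theorem gives $\|\nabla^2Z\|_{L^2}\le C\|F\|_{L^2}$, so that $\|\nabla^2Z\|_{L^1(Q_{2r})}\le C$.

For $z:=\chi_RZ$, these bounds, the equation $L_0Z=F$ and (4.5) yield

$$
\|Lz-F\|_{L^1}\le Cr(1+|\ln r|)\le Cr^\beta,\qquad|z|\le C\sum_{n=0}^i2^{n-i}r_n^{-d}\mathbf 1_{Q_{r_n}} .
$$

By (4.2) and (4.4),

$$
|(\bar u,F)|\le Cr^\beta+C\sum_{n=0}^i2^{n-i}\big(m(r_n)+r_n^\beta\big).
$$

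Since $\beta<1$, the terms with $r_n^\beta$ sum to at most $Cr^\beta$. Taking the supremum over $F$ completes the proof. $\square$

### 4.3. Mass close to a time slice

Fix $r\le R$. Let $b$ be the mean of $\partial_t\bar y$ on $Q_r$, and set

$$
m:=m(r),\qquad E:=E(r):=\operatorname{osc}(\partial_t\bar y,r)+r^\beta .
$$

In this subsection, we rescale $Q_r$ to $Q_1$ without changing the notation. That is, we compose all functions with $(t,x)\mapsto(r^2t,rx)$, multiply $\bar y$ and $\psi$ by $r^{-2}$, and multiply $f$ and $a_0$ by $r^2$. The measure $\mu$ is transported to $Q_1$ and multiplied by $r^{-d}$.

Then (4.1) and (4.2) hold for test functions with compact support in $Q_1$, and the bounds on the coefficients are uniform in $r$. By (4.4) and $|b|\le C$,

$$
\mu(Q_1)=m,\qquad\|\partial_t\bar y-b\|_{L^1(Q_1)}+\|f\|_{L^2(Q_1)}+\|ba_0\|_{L^\infty(Q_1)}\le CE.\tag{4.6}
$$

The mean $b$ may be much larger than $m+E$, so we have to keep track of it.

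**Lemma 4.6** (Two estimates for $\partial_t\mu$). *For all $z,\xi\in C_c^\infty(Q_{3/4})$ and $\theta\in(0,1]$,*

$$
\Big|\int\partial_tz\,d\mu\Big|\le C\big(\sqrt{|b|m}+E\big)\|z\|_{H^{2,1}},\tag{4.7}
$$

$$
-b\int\partial_t(\xi^2)\,d\mu\le C\|\xi\|_{C^2}^2\big(\theta|b|m+\theta^{-d-2}E^2\big).\tag{4.8}
$$

*Proof.* For $0<\tau<1/8$, let $D^+$ and $D^-$ be the forward and backward difference quotients in time with step $\tau$. Put $V:=D^+\bar y-b$. This function lies in $H^{2,1}(Q_{7/8})$. It is a time average of $\partial_t\bar y-b$, so $\|V\|_{L^1(Q_{7/8})}\le CE$.

Let $\sigma\in[3/4,7/8]$ and $\xi\in C_c^\infty(Q_\sigma)$. We have

$$
\tau^2D^-(\xi^2D^+\bar y)(t)=\xi^2(t)\big(\bar y(t+\tau)-\bar y(t)\big)+\xi^2(t-\tau)\big(\bar y(t-\tau)-\bar y(t)\big).
$$

For small $\varepsilon>0$, the function $\bar y+\varepsilon D^-(\xi^2D^+\bar y)$ is therefore a pointwise convex combination of time shifts of $\bar y$. It lies above $\psi$, because $\psi$ does not depend on $t$. So (4.1) holds with the test function $D^-(\xi^2D^+\bar y)$.

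From this inequality, subtract $b$ times (4.2) with the test function $D^-(\xi^2)$. Summation by parts gives

$$
\mathcal B(V,\xi^2V)\le b\int D^-(\xi^2)\,d\mu-\big(f,D^-(\xi^2V)\big)-\big(ba_0,A(\xi^2V)\big).
$$

By (4.6), the last two terms are at most $CE\|\xi\|_{C^2}\|\xi V\|_{H^{2,1}}$ in modulus. Put $\Phi(\sigma):=\|V\|^2_{H^{2,1}(Q_\sigma)}$. Lemma A.1 and Young's inequality yield

$$
c\|\xi V\|^2_{H^{2,1}}\le b\int D^-(\xi^2)\,d\mu+C\|\xi\|^2_{C^2}\big(\theta\,\Phi(\sigma)+\theta^{-d-2}E^2\big),\tag{4.9}
$$

with $c,C>0$ independent of $\tau$.

For $3/4\le\sigma'<\sigma$, choose $\xi=1$ on $Q_{\sigma'}$ with $\|\xi\|_{C^2}\le C(\sigma-\sigma')^{-2}$. Let $\theta$ be a small multiple of $(\sigma-\sigma')^4$. Then

$$
\Phi(\sigma')\le\tfrac12\Phi(\sigma)+C(\sigma-\sigma')^{-4(d+3)}\big(|b|m+E^2\big).
$$

Lemma A.2 gives $\Phi(3/4)\le C(|b|m+E^2)$. We insert this into (4.9) with $\sigma=3/4$ and arbitrary $\xi$ and $\theta$. Dropping the left-hand side and letting $\tau\searrow0$ proves (4.8).

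Finally, (4.2) gives
$$
\int D^-z\,d\mu=-\mathcal B(V,z)-(ba_0,Az)-(f,D^-z).
$$
The bound on $\Phi(3/4)$ and (4.6) yield (4.7) as $\tau\searrow0$. $\square$

The two estimates complement each other. If $|b|$ is at most a fixed multiple of $m+E$, then (4.7) says that $\mu$ is regular in time. If $|b|$ is much larger, then (4.8) says that $\mu$ is almost monotone in time. Either property prevents concentration near $\{t=0\}$.

**Proposition 4.7** (Non-concentration). *For every $\varepsilon>0$, there is a $\delta\in(0,1/8]$, independent of $r$ and of the chosen point of $K$, such that*

$$
m(r/2)\le\varepsilon\big(m(r)+E(r)\big)+Cm_\delta(r)\qquad\forall r\in(0,R].
$$

*Proof.* We work in the rescaled variables. Let $\theta\in(0,1]$, $\Lambda\ge1$ and $\delta\in(0,1/8]$. Put
$$
\Sigma:=\{|t|\le\delta,\ |x|<1/2\},\qquad\Sigma':=Q_1\cap\{|t|>\delta\}.
$$
Then $\mu(\Sigma')=m_\delta(r)$ and $2^{-d}m(r/2)\le\mu(\Sigma)+\mu(\Sigma')$. Fix $0\le\omega\in C_c^\infty(\{|x|<3/4\})$ with $\omega=1$ for $|x|\le1/2$.

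*Case 1: $|b|\le\Lambda(m+E)$.* Fix $\vartheta\in C_c^\infty(-2,2)$ with $\vartheta(t)=t$ on $[-1,1]$, and let $z:=\delta\,\vartheta(t/\delta)\,\omega(x)$. Then $\partial_tz\ge\mathbf 1_\Sigma-C\mathbf 1_{\Sigma'}$ and $\|z\|_{H^{2,1}}\le C\delta^{1/2}$. By (4.7),

$$
\mu(\Sigma)\le Cm_\delta(r)+C(\delta\Lambda)^{1/2}(m+E).
$$

*Case 2: $|b|>\Lambda(m+E)$.* Fix $0\le\vartheta_0\in C_c^\infty(-1/2,1/2)$ with $\vartheta_0=1$ on $[-1/8,1/8]$, and let
$$
\xi:=(1-\operatorname{sgn}(b)\,t)\,\vartheta_0(t)\,\omega(x).
$$
Then $\|\xi\|_{C^2}\le C$ and $-\operatorname{sgn}(b)\,\partial_t(\xi^2)\ge\mathbf 1_\Sigma-C\mathbf 1_{\Sigma'}$. Dividing (4.8) by $|b|$ gives

$$
\mu(\Sigma)\le Cm_\delta(r)+C\theta m+C\theta^{-d-2}\Lambda^{-1}E .
$$

In both cases,

$$
m(r/2)\le C\big(\theta+\theta^{-d-2}\Lambda^{-1}+(\delta\Lambda)^{1/2}\big)(m+E)+Cm_\delta(r),
$$

where $C$ does not depend on $\theta$, $\Lambda$ or $\delta$. We choose first $\theta$ small, then $\Lambda$ large, and then $\delta$ small. $\square$

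### 4.4. Proof of the main result

*Proof of Theorem 4.2(ii).* Let $\mathcal S_n:=\sum_{i=0}^nm(r_i)$, which is finite. Since $2\partial_t\bar y=\bar u-\bar v$, Lemma 4.5 gives $\sum_{i=0}^nE(r_i)\le C(1+\mathcal S_n)$. Summing Proposition 4.7 over $r=r_0,\dots,r_n$ and using Lemma 4.4, we find

$$
\mathcal S_n\le m(R)+C\varepsilon(1+\mathcal S_n)+C_{\delta(\varepsilon)},
$$

with $C$ independent of $\varepsilon$ and $n$. For $C\varepsilon\le1/2$, this bounds $\mathcal S_n$ uniformly. With Lemma 4.5, we conclude that

$$
\sum_{i\ge0}\big(m(r_i)+\operatorname{osc}(\bar u,r_i)\big)\le C,\tag{4.10}
$$

uniformly over the points of $K$. The potential estimate follows from $\int_{Q_R}\rho^{-d}d\mu\le2^d\sum_im(r_i)$ and $\mu(K)<\infty$.

The means of $\bar u$ on $Q_{r_i}$ and $Q_{r_{i+1}}$ differ by at most $2^{d+2}\operatorname{osc}(\bar u,r_i)$. By (4.10), the means converge and the oscillations tend to zero. This is the assertion on Lebesgue points. $\square$

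*Proof of Theorem 4.2(iii).* Since $\bar u\in L^\infty_{loc}(Q)$, interior $L^p$-theory gives $\partial_t\bar y,\nabla^2\bar y\in L^p_{loc}(Q)$ for all $p<\infty$. In particular, $\bar y$ and $\nabla\bar y$ are locally Hölder continuous. See ([20], Chap. IV and Lem. II.3.3) and ([21], Chap. VII). We write

$$
L_0\bar y=\bar u+\sum_{k,l}\big(a_{kl}-a_{kl}(0)\big)\partial_k\partial_l\bar y+\Big(\sum_{k,l}(\partial_ka_{kl})\partial_l\bar y-a_0\bar y\Big).
$$

By Hölder's inequality with $p=2(d+2)$, the modulus of the second term has mean at most $Cr^{1/2}$ on $Q_r$. The third term is Hölder continuous. Hence (4.10) implies

$$
\sum_{i\ge0}\operatorname{osc}(L_0\bar y,r_i)\le C.\tag{4.11}
$$

Let $\check\Gamma(t,x):=\Gamma(-t,x)$ be the fundamental solution of $L_0^*$, and set $\Xi_r:=L_0^*((1-\chi_r)\check\Gamma)$. Then $\Xi_r\in C_c^\infty(Q_r)$ and $|\Xi_r|\le Cr^{-d-2}$. Also $\int\Xi_r=1$, because $\Xi_r$ differs from the Dirac measure by $L_0^*(\chi_r\check\Gamma)$. Integration by parts gives

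$$
(\partial_k\partial_l\bar y,\ \Xi_{r/2}-\Xi_r)=\Big(L_0\bar y,\ \partial_k\partial_l\big((\chi_r-\chi_{r/2})\check\Gamma\big)\Big).
$$

The second factor on the right is supported in $Q_r$, has integral zero, and is bounded by $Cr^{-d-2}$. So the product is at most $C\operatorname{osc}(L_0\bar y,r)$ in modulus.

Telescoping and (4.11) yield $|(\partial_k\partial_l\bar y,\Xi_{r_i})|\le C$ for all $i$. If the chosen point is a parabolic Lebesgue point of $\nabla^2\bar y$, these numbers converge to the modulus of $\partial_k\partial_l\bar y$ there. Almost every point of $K$ is of this kind. $\square$

*Proof of Theorem 4.2(iv).* Let $d=1$, so that $\beta=1/2$. We use (4.7) in the variables rescaled with $r=R$, where it reads $|\int\partial_tz\,d\mu|\le C\|z\|_{H^{2,1}}$. With $\omega$ and $\vartheta_0$ from the proof of Proposition 4.7 and $0<\ell\le1/4$, take

$$
z:=\ell^2\arctan(t/\ell^2)\,\vartheta_0(t)\,\omega(x/\sqrt\ell).
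$$

Then $\partial_tz\ge\frac12\mathbf 1_{Q_\ell}-C\ell^2\mathbf 1_{Q_1}$ and $\|z\|_{H^{2,1}}\le C\ell^{5/4}$. Hence $\mu(Q_\ell)\le C\ell^{5/4}$.

In the original variables, this means $m(r)\le Cr^{1/4}$. Lemma 4.5 gives $\operatorname{osc}(\bar u,r)\le Cr^{1/4}$, uniformly on compact sets. Campanato's characterization of parabolic Hölder spaces ([21], Chap. IV) completes the proof. $\square$

## 5. SHARPNESS OF THE RESULTS

Our first example lies within the setting of [9]. It shows that the planar continuity theorem of [3] has no parabolic analogue.

**Example 5.1** (A discontinuous optimal control for $d\ge2$). We shift the time interval to $(-1,1)$ and take $\Omega=(-1,1)^d$, $A=-\Delta$, $\psi=y_0=0$ and

$$
J(y,u)=\tfrac12\|y-y_D\|^2_{L^2(Q)}+\tfrac12\|u\|^2_{L^2(Q)} .
$$

Let $r:=(x_1^2+x_2^2)^{1/2}$ and $\varrho(t):=e^{-1/t^2}$, with $\varrho(0):=0$. For $r<1$, define

$$
w:=\begin{cases}(r^2+\varrho^2)(1+t^2\ln r)-t^2(r^2-\varrho^2)&\text{if }r>\varrho(t),\\0&\text{otherwise.}\end{cases}
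$$

For $t\ne0$, the functions $w$, $\partial_rw$ and $\partial_r^2w$ vanish at $r=\varrho(t)$. So $w$ is of class $C^2$ outside $\{t=r=0\}$, and

$$
\Delta w=4(1+t^2\ln r)^+\in[0,4].
$$

Radial integration shows that $w\ge0$ and that $\nabla^2w$ is bounded. On $\{r>\varrho\}$, every time derivative of $\varrho^2$ is $O(\varrho^{3/2})$, and thus $O(r^{3/2})$. Hence $w$, $\partial_tw$ and $\partial_t^2w$ are Lipschitz. For $t\neq0$, the distribution $\Delta^2w(t)$ is $4t^2/\varrho(t)$ times the surface measure of $\{r=\varrho(t)\}$.

Set
$$
\bar y:=\xi_1(t)\,\xi_2(x_1,x_2)\,\xi_3(x_3,\dots,x_d)\,w.
$$
Here, the $\xi_i$ are smooth and non-negative, equal one near zero, and have compact support in $(-1,1)$, $\{r<1\}$ and $(-1,1)^{d-2}$, respectively. We require $\xi_2=1$ for $r\le1/2$, and omit $\xi_3$ if $d=2$.

Since $\varrho<1/2$, we have $\Delta^2\bar y(t)=\mu_t+F(t)$ for $t\ne0$, with a measure $\mu_t\ge0$ supported in $\{\bar y(t)=0\}$. The function $F$ is bounded, vanishes near the origin, and is smooth if $d=2$. Put

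$$
y_D:=\bar y-\partial_t^2\bar y+F,\qquad\bar u:=L\bar y .
$$

The target $y_D$ is bounded. It is Lipschitz near the origin, and on all of $Q$ if $d=2$. Every feasible state $y\ge0$ satisfies

$$
(\bar y-y_D,y-\bar y)+(\bar u,L(y-\bar y))=\int_{-1}^1\int y(t)\,d\mu_t\,dt\ge0 .
$$

By strict convexity, $\bar u$ is the unique optimal control.

Now $\bar u=0$ on the open set $\{r<\varrho(t)\}$, whose closure contains the origin. On the other hand, $\bar u$ is continuous on $\{r>\varrho(t)\}$, and $\bar u(0,x)=-4$ for small $x$ with $r>0$. So $\bar u$ has no continuous representative, and neither does $\Delta\bar y$.

Consequently, Theorem 4.2(iii) cannot be improved to continuity, and Theorem 4.2(iv) fails for $d\ge2$. The exponent $d$ in Theorem 4.2(ii) cannot be increased either. A larger exponent would give $m(r)\le Cr^\varepsilon$ locally uniformly for some $\varepsilon>0$, and $\bar u$ would be Hölder continuous by Lemma 4.5.

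**Example 5.2** (The hypotheses on $\psi$). Let $\Omega\subset\mathbb R^2$ be the unit disc, $A=-\Delta$ and $J=\frac12\|u\|^2_{L^2(Q)}$. Let $h=-\ln|x|$ or $h=1$, and let $\psi=y_0\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $A\psi=h$.

In both cases, $(h,Lz)\ge0$ for all $0\le z\in X_0$. For $h=1$, this is Lemma 2.2. For $h=-\ln|x|$, it follows from

$$
(h,Lz)=(h,z(T))_\Omega+2\pi\int_0^Tz(t,0)\,dt .
$$

Hence $\bar y=\psi$ and $\bar u=h$ are optimal, and (3.2) forces $\bar p=-h$.

For $h=-\ln|x|$, we have $A\psi\in L^p(\Omega)$ for all $p<\infty$, but $\bar p$ is neither locally bounded nor in $L^2(0,T;H^1(\Omega))$. The upper bound on $A\psi$ in Assumption 4.1 can therefore not be replaced by $L^p$-integrability. For $h=1$, the constant $q=1$ is a price, but $\bar p\notin L^2(0,T;H_0^1(\Omega))$. So (3.9) cannot be dropped from Theorem 3.4.

**Remark 5.3.** Theorems 3.3 and 3.4 allow control constraints, but Theorem 4.2 does not, since the reversal of time in Section 4.1 uses that $g$ is quadratic. The bounds on the Hessian and on the Riesz potential are interior estimates. We do not know whether they extend to the final time, or to problems with active control constraints.

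## APPENDIX A. AUXILIARY INEQUALITIES

For $\sigma\in[3/4,1]$, write $[V]_\sigma^2:=\int_{Q_\sigma}(V^2+|\nabla V|^2)$.

**Lemma A.1** (Localization and interpolation). *Let $A$ be as in Assumption 2.1 on the unit ball. Let $V\in H^{2,1}(Q_\sigma)$, $\xi\in C_c^\infty(Q_\sigma)$ and $\theta\in(0,1]$. Then*

$$
c\|\xi V\|^2_{H^{2,1}}\le\mathcal B(V,\xi^2V)+C\|\xi\|^2_{C^2}[V]_\sigma^2,\tag{A.1}
$$

$$
[V]_\sigma^2\le\theta\|V\|^2_{H^{2,1}(Q_\sigma)}+C\theta^{-d-2}\|V\|^2_{L^1(Q_\sigma)}.\tag{A.2}
$$

*The constants $c,C>0$ depend only on $d$, the ellipticity constant, and upper bounds for $\|a_{kl}\|_{C^{0,1}}$ and $\|a_0\|_{L^\infty}$.*

*Proof.* Put $H:=A(\xi V)-\xi AV$ and $a_\xi:=\sum a_{kl}\partial_k\xi\,\partial_l\xi$. Then $|H|\le C\|\xi\|_{C^2}(|V|+|\nabla V|)$. The product rule gives $A(\xi^2V)=\xi(A(\xi V)+H)-2a_\xi V$. Hence

$$
\begin{aligned}
AV\,A(\xi^2V)&=|A(\xi V)|^2-H^2-2a_\xi V\,AV,\\
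\partial_tV\,\partial_t(\xi^2V)&=|\partial_t(\xi V)|^2-|\partial_t\xi|^2V^2 .
\end{aligned}
$$

The function $a_\xi$ has compact support and $|a_\xi|+|\nabla a_\xi|\le C\|\xi\|_{C^2}^2$. One integration by parts therefore gives $|(a_\xi V,AV)|\le C\|\xi\|^2_{C^2}[V]^2_\sigma$. Elliptic $H^2$-regularity on the unit ball gives $c\|\xi V\|^2_{H^{2,1}}\le\mathcal B(\xi V,\xi V)$, and (A.1) follows.

The Gagliardo–Nirenberg inequalities on the time slices and on $Q_\sigma\subset\mathbb R^{d+1}$ give

$$
[V]_\sigma^2\le C\|V\|_{H^{2,1}}\|V\|_{L^2},\qquad\|V\|_{L^2}\le C\|V\|_{H^{2,1}}^{(d+1)/(d+3)}\|V\|_{L^1}^{2/(d+3)} .
$$

Young's inequality now yields (A.2). $\square$

**Lemma A.2** (Iteration; [18], Lem. 6.1). *Let $\Phi\ge0$ be bounded on $[\sigma_0,\sigma_1]$, and let $D\ge0$ and $N>0$. Suppose that*
$$
\Phi(\sigma')\le\tfrac12\Phi(\sigma)+D(\sigma-\sigma')^{-N}\qquad\text{whenever }\sigma_0\le\sigma'<\sigma\le\sigma_1 .
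$$
*Then $\Phi(\sigma_0)\le C(N)\,D\,(\sigma_1-\sigma_0)^{-N}$.*
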